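# Minimum Logarithmic Super Divergence Estimation in Discrete Models: Asymptotic Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** At the model, the limit law of the minimum logarithmic super divergence (LSD) estimator depends on the tuning parameter $\beta$ but not on $\gamma$. We ask whether the same is true of its risk, and answer the question for natural exponential families with infinite lattice support. Put $b=\gamma(1-\beta)-\beta$. If $b\le0$, all moments of the normalized error converge. If $b>0$, they converge below the order $2(1+\beta)/b$ and are unbounded above it. Under a mild tail condition the risk is asymptotic to the normal term plus an explicit term produced by a single observation. For squared error, the minimum Pearson chi-square estimator lies exactly on the boundary. In the geometric model with success probability $1/2$, its mean squared error is asymptotically about $2.44$ times the Cramér–Rao bound. In every Poisson model the ratio oscillates between $1$ and $1+1/(2e)$. Deleting the largest observation removes the excess in both models.

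## 1 Introduction

Minimum chi-square and maximum likelihood have long been regarded as equivalent to first order. For a multinomial with finitely many cells both are best asymptotically normal (Neyman, 1949). Comparisons between them have therefore turned on second order efficiency (Rao, 1961), on small samples, or on the $n^{-2}$ term of the mean squared error (Berkson, 1980; Amemiya, 1980). Lindsay (1994) carried the first order theory over to a large class of disparities on countable sample spaces.

The LSD family has two tuning parameters $(\beta,\gamma)$. Its estimators include those of Cressie and Read (1984) and the logarithmic density power divergence estimators of Jones et al. (2001). Maji, Ghosh and Basu (2014) studied them in discrete models and stressed that the limit law at the model is free of $\gamma$, although the reaction to outliers is not. Ghosh (2015) gave the corresponding limit theorem for the $S$-divergence. Roy et al. (2026) extended it to the generalized alpha-beta divergences.

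These results concern convergence in distribution. Here we ask whether the *risk* is also asymptotically free of $\gamma$, when the model is exactly true and there is no contamination. A limiting variance can in general exceed the variance of the limit law (Lehmann and Casella, 1998, Section 6.1). We have not found this issue examined for these estimators on an infinite support, even for Pearson's chi-square. It turns out that $\gamma$ can change both the leading constant of the risk and its rate, even with a compact parameter space.

Three earlier ideas are related to ours. Sparse cells are known to damage the error exponents of Pearson's goodness-of-fit test (Harremoës and Vajda, 2010; Huang and Meyn, 2012). The splitting into a normal term and a single large jump is familiar for heavy-tailed sums (Nagaev, 1979). Oscillation is typical of extremes of integer-valued samples (Anderson, 1970).

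Section 2 sets up the estimator. Section 3 derives its asymptotic risk, and Section 4 evaluates the risk in geometric and Poisson models. Section 5 gives a consequence for the LSD test, and Section 6 concludes. One technical proof is deferred to the Appendix.

## 2 The Logarithmic Super Divergence

Put $\tau=1+\beta$, $A=1+\gamma(1-\beta)$ and $B=\beta-\gamma(1-\beta)$, so that $A+B=\tau$. For discrete densities $g$ and $f$,

$$
{\rm LSD}_{\beta,\gamma}(g,f)=\frac1A\log\sum f^{\tau}-\frac{\tau}{AB}\log\sum f^Bg^A+\frac1B\log\sum g^{\tau},
$$

with the case $B=0$ defined by continuity. When $B<0$ we write $b=-B$; then $A=\tau+b>1$.

Let $N(x)$ be the number of observations among $X_1,\dots,X_n$ that equal $x$, and let $r_n=N/n$. The estimator $\hat\theta$ is any measurable minimizer of ${\rm LSD}_{\beta,\gamma}(r_n,f_\theta)$ over $\Theta$. For $\beta=0$ it is the minimum power divergence estimator of index $\gamma$. In particular $(\beta,\gamma)=(0,1)$ gives the minimum Pearson chi-square estimator.

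### 2.1 The Model and the Objective Function

The following assumptions hold throughout.

1. $f_\theta(x)=a(x)\exp\{\theta^Tx-\kappa(\theta)\}$ with $a>0$ on an infinite set $\mathcal X\subseteq\mathbb Z^d$ that lies in no hyperplane.
2. $\Theta$ is a compact convex subset of the interior of the natural parameter space. The data are i.i.d. from $f=f_{\theta_0}$, and $\theta_0$ is interior to $\Theta$.
3. $\beta\ge0$ and $A>0$. (For $A\le0$ empty cells make the divergence infinite.)

Two further assumptions are used only where stated.

4. $\mathcal X=\{0,1,\dots\}^d$, and $\log\{a(x+e_j)/a(x)\}=o(|x|)$ as $|x|\to\infty$, for each coordinate vector $e_j$.
5. Assumption 4 holds with $d=1$, and $f(x+1)/f(x)\to\rho\in[0,1)$.

The Poisson, geometric and negative binomial (known shape) models satisfy all five.

We standardize by setting

$$
\nu=\sum f^\tau,\qquad \mu=\nu^{-1}\sum xf^\tau,\qquad J=\sum f^\tau(x-\mu)(x-\mu)^T,
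$$

$$
y=y(x)=J^{-1/2}(x-\mu),\qquad h=J^{1/2}(\theta-\theta_0).
$$

Then $\sum f^\tau y=0$ and $\sum f^\tau yy^T=I$. Let $H$ and $\hat h$ be the images of $\Theta$ and $\hat\theta$. Our object is the risk $E|\hat h|^p$ for $p>0$. For $\beta=0$, $J$ is the Fisher information.

Define

$$
\psi(h)=\frac1\tau\log\Big(\nu^{-1}\sum f^\tau e^{\tau h^Ty}\Big),\qquad \ell_x(h)=\psi(h)-h^Ty .
$$

The function $\psi$ is smooth and strictly convex, with $\psi(0)=0$, $\nabla\psi(0)=0$ and $\nabla^2\psi(0)=\tau I/\nu$. Moreover

$$
f_\theta(x)/\|f_\theta\|_\tau=f(x)e^{-\ell_x(h)}/\|f\|_\tau. \tag{1}
$$

Up to a constant, ${\rm LSD}_{\beta,\gamma}(r_n,f_\theta)$ therefore equals $-\frac{\tau}{AB}\log\sum r_n^Af^Be^{-B\ell_x(h)}$. Hence $\hat h$ minimizes

$$
G_n(h)=\sum_x r_n^A(x)f^B(x)\,\varphi(\ell_x(h)),\qquad \varphi(t)=\frac{1-e^{-Bt}}{B},
$$

where $\varphi(t)=t$ if $B=0$. For $B\le0$ every summand is convex in $h$.

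The population version $G(h)=\sum f^\tau\varphi(\ell_x(h))$ is smooth near $0$. It has $\nabla G(0)=0$ and $\nabla^2G(0)=(\tau-B)I=AI$.

## 3 Asymptotic Risk of the Minimum LSD Estimators

Below, $c$ and $C$ denote positive constants that do not depend on $n$ or $x$, and $n$ is taken sufficiently large. Assumption 2 gives $f(x)\le Ce^{-c|y|}$, so that $\sum f^t(1+|y|)^j<\infty$ for all $t>0$ and $j\geq0$. Replacing $t$ by an arbitrarily small exponent, we obtain

$$
\sum_{nf(x)\le1}(nf)^t(1+|y|)^j\le n^{o(1)}\qquad(t>0). \tag{2}
$$

Note that $|y|\to\infty$ uniformly over the cells with $nf\le1$.

Put

$$
S_n=\frac1n\sum_{i=1}^nf^\beta(X_i)\,y(X_i),\qquad \eta_n=n^{-1/2}\log n .
$$

The summands have mean zero and exponential tails. Thus $\sqrt nS_n$ converges in law, and with all its moments, to $Z\sim N(0,\Sigma)$, where $\Sigma=\sum f^{1+2\beta}yy^T$ is free of $\gamma$.

This is the limit law of Maji, Ghosh and Basu (2014). Their Assumption 7 requires $(f/f_\theta)^{A-1}$ to be bounded for $\theta$ near $\theta_0$, which fails in our models unless $A=1$. We therefore derive the linearization we need directly.

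Fix a small $\delta\in(0,1/2)$ with $|B|\delta<1/4$; the Appendix says how small. Then fix a ball $U=\{|h|\le\varepsilon\}$ in the interior of $H$, so small that $e^{\varepsilon|y|}\le Cf^{-\delta}$ and $\nabla^2G\succeq\frac34AI$ on $U$.

Call a cell $x$ *remote* if $B<0$ and $f(x)<n^{-1-\delta}$. Let $F_n$ be the set of remote cells, which is empty if $B\ge0$. Let $M$ be the number of observations in $F_n$, and let $Q_n$ be the part of the sum $G_n$ over $x\notin F_n$. We have

$$
\pi_n:=EM\le n^{1-(1+\delta)(1-\delta/2)}\sum f^{\delta/2}\le Cn^{-\delta/4}. \tag{3}
$$

**Lemma 1.** *There are events $E_n$, with $P(E_n^c)=O(n^{-j})$ for every $j$, on which:*

1. *$\max_i|y(X_i)|\le\log^2n$, $M\le\log n$ and $|S_n|\le\eta_n$;*
2. *$|\nabla Q_n(0)+AS_n|\le n^{-3/4}$ and $\sup_U\|\nabla^2Q_n-\nabla^2G\|\le n^{-1/4}$;*
3. *if $B>0$, then $\hat h\in U$.*

*Part 2 remains true, with the same $S_n$ and the same divisor $n$, if any fixed number of observations is removed from the counts.*

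The proof is in the Appendix. For $B<0$ we now describe the effect of a remote observation. Let $W$ be Lambert's function, so that $W(z)e^{W(z)}=z$ for $z\ge0$. Define

$$
c_n(x)=n^{-A}f^{-b}(x),\qquad z_n(x)=\frac bA\,c_n(x)|y|^2,\qquad D_n(x)=\frac{W(z_n(x))}{b|y|},
$$

and $u_n(x)=\min\{1,c_n(x)|y|\}$. Since $c\min(z,1)\le W(z)\le z$, the cells with $nf\le1$ satisfy

$$
D_n\le c_n|y|,\qquad u_n\le C|y|D_n . \tag{4}
$$

A cell that is not remote has $|y|=O(\log n)$ and $c_n\le n^{-\tau+b\delta}$. Hence

$$
c_n(x)(1+|y|)^2\le n^{-3/4}\qquad(x\notin F_n). \tag{5}
$$

**Lemma 2.** *The following hold on $E_n$.*

1. *With an empty maximum read as zero,*
$$
|\hat h-S_n|\le Cn^{-2/3}+C(\log n)^A\max_{X_i\in F_n}u_n(X_i).
$$
2. *If $M=1$ and the remote observation is $x$, then*
$$
\big|\hat h-D_n(x)\,y/|y|\big|\le C\{\eta_n+D_n^2(x)\}.
$$

*Proof.* We first show that

$$
|\hat h-h|\le C|\nabla G_n(h)|\qquad(|h|\le\varepsilon/2). \tag{6}
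$$

By Lemma 1 and the convexity of the remote terms, $\nabla^2G_n\succeq\frac12AI$ on $U$. The minimizer $\tilde h$ of $G_n$ on $U$ satisfies $(\tilde h-h)^T\nabla G_n(\tilde h)\le0$. Hence $|\tilde h-h|\le2|\nabla G_n(h)|/A$.

If $|\nabla G_n(h)|<A\varepsilon/4$, then $\tilde h$ is interior to $U$. It then equals $\hat h$, by convexity when $B\le0$ and by Lemma 1(3) when $B>0$. Otherwise (6) holds because $H$ is bounded.

Lemma 1(2) also gives, on $U$,

$$
\nabla Q_n(h)=A(h-S_n)+O\big(n^{-3/4}+n^{-1/4}|h|+|h|^2\big). \tag{7}
$$

A remote cell $x$ adds to this gradient the vector

$$
N^A(x)\,c_n(x)\,e^{b\psi(h)-bh^Ty}\{\nabla\psi(h)-y\}. \tag{8}
$$

For part 1 take $h=S_n$. Then (7) is $O(n^{-2/3})$. The exponential in (8) is bounded at occupied cells, and $\sum_{F_n}N^A\le M^A\le(\log n)^A$. So (6) gives the claim with $c_n|y|$ in place of $u_n$. The truncation at $1$ is allowed because $H$ is bounded.

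For part 2 write $D=D_n(x)$. The claim is trivial if $D>\varepsilon/2$. Otherwise take $h=Dy/|y|$. The definition of $D$ says precisely that

$$
AD=c_n(x)|y|e^{-bD|y|}.
$$

Since $\psi(h)=O(D^2)$ and $\nabla\psi(h)=O(D)$, the vector (8) equals $-Ah+O(D^2)$. Since $n^{-1/4}D\le n^{-1/2}+D^2$, the vector (7) equals $Ah+O(\eta_n+D^2)$. Add the two and apply (6). ∎

The contribution of one such observation to the risk will be

$$
R_n(p)=n\sum_{nf(x)\le1}f(x)D_n^p(x).
$$

To study it we use the identity

$$
nf(x)=n^{-\tau/b}c_n^{-1/b}(x)=(b/A)^{1/b}\,n^{-\tau/b}\,|y|^{2/b}z_n^{-1/b}(x). \tag{9}
$$

Let $m_n=\min\{|x|_1:z_n(x)\ge1\}$, where $|\cdot|_1$ is the $\ell^1$ norm. As $z_n(x)\to0$ for fixed $x$, we have $m_n\to\infty$.

**Lemma 3.** *Let $B<0$ and $p>0$.*

1. *For each integer $k\ge0$,*
$$
\sum_{F_n}(nf)^{k+1}u_n^p\le n^{-\tau\min\{p,(k+1)/b\}+o(1)}.
$$
2. *For each $\omega>0$ there are $c_\omega,C_\omega>0$ such that*
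$$
\Delta_n(\omega):=n\sum_{x\in F_n,\ D_n(x)>\omega}f\,(1+D_n^p)\le C_\omega n^{-\tau/b}e^{-c_\omega m_n}.
$$
3. *Under Assumption 4, $m_n=O(\log n)$ and $R_n(p)\ge n^{-\tau/b}e^{-o(m_n)}$.*

*Proof.* If $0<t\le p$ and $bt<k+1$, then

$$
(nf)^{k+1}u_n^p\le(nf)^{k+1}(c_n|y|)^t=n^{-\tau t}(nf)^{k+1-bt}|y|^t .
$$

Apply (2) and let $t$ increase to $\min\{p,(k+1)/b\}$. This proves part 1.

A cell in part 2 has $W(z_n)>b\omega|y|\ge1$. Hence $z_n\ge e^{b\omega|y|}$ and $|x|_1\ge m_n$. Also $1+D_n^p\le Cz_n^{1/(2b)}$. By (9) its term is at most $Cn^{-\tau/b}|y|^{2/b}e^{-\omega|y|/2}$. Summing over $|x|_1\ge m_n$ proves part 2.

Under Assumption 4, the bound $f\le Ce^{-c|y|}$ gives $m_n=O(\log n)$. Let $x$ attain the minimum defining $m_n$. Some neighbour $x-e_j\in\mathcal X$ has $z_n<1$, so $1\le z_n(x)\le e^{o(m_n)}$. The cell $x$ is remote by (5). By (9) its term in $R_n(p)$ is at least $n^{-\tau/b}e^{-o(m_n)}$. ∎

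We can now state the main result. For $B<0$ put

$$
p^*=\frac{2\tau}{b}=\frac{2(1+\beta)}{\gamma(1-\beta)-\beta}.
$$

**Theorem 4.** *Let $p>0$ and $g_n=n^{-p/2}E|Z|^p$. If $B\ge0$, then $E|\hat h|^p\sim g_n$. If $B<0$, then*

$$
E|\hat h|^p=(1+o(1))\{g_n+R_n(p)\}+o(n^{-\tau/b}). \tag{10}
$$

*The last term may be omitted if $p\le p^*$ or if Assumption 4 holds.*

*Proof.* Since $H$ is bounded, the event $E_n^c$ contributes $o(g_n)$. We split $E_n$ according to the value of $M$.

*No remote observation.* The event $E_n\cap\{M=0\}$ has probability tending to one, and on it $\hat h=S_n+O(n^{-2/3})$. By uniform integrability of $|\sqrt nS_n|^p$, it contributes $(1+o(1))g_n$. This settles the case $B\ge0$.

*Two or more remote observations.* By Lemma 2(1), (4) and Lemma 1(1),

$$
|\hat h|^p\le C\eta_n^p+C(\log n)^{(A+2)p}\sum_{i:X_i\in F_n}D_n^p(X_i).
$$

Given $X_i$, the probability that another observation is remote is at most $\pi_n$. So (3) gives

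$$
E\big[|\hat h|^p;\,E_n,\ M\ge2\big]=O(n^{-\delta/5})\{g_n+R_n(p)\}. \tag{11}
$$

*One remote observation.* The probability that $M=1$ and the remote observation equals $x$ is

$$
nf(x)(1-\pi_n/n)^{n-1}=nf(x)(1+o(1)),
$$

uniformly in $x\in F_n$. Fix a small $\omega>0$. If $D_n(x)\le\omega$, Lemma 2(2) gives $\big||\hat h|-D_n\big|\le C(\omega D_n+\eta_n)$. Treating the cases $\eta_n\le\omega D_n$ and $\eta_n>\omega D_n$ separately, we get

$$
\big||\hat h|^p-D_n^p(x)\big|\le C\omega D_n^p(x)+C_\omega\eta_n^p .
$$

The last term contributes at most $C_\omega\pi_n\eta_n^p=o(g_n)$. Since $D_n\le\omega$ on these cells, the restriction to $E_n$ changes their contribution by $O(P(E_n^c))$.

Remote cells with $D_n>\omega$ contribute $O(\Delta_n(\omega))$, both to the risk and to $R_n(p)$. The non-remote cells in $R_n(p)$ contribute at most $n^{-3p/4+o(1)}=o(g_n)$, by (2), (4) and (5).

Altogether,

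$$
\big|E|\hat h|^p-g_n-R_n(p)\big|\le(C\omega+o(1))\{g_n+R_n(p)\}+C\Delta_n(\omega).
$$

By Lemma 3, $\Delta_n(\omega)=o(n^{-\tau/b})$, which is $o(g_n)$ if $p\le p^*$. Under Assumption 4 we also have $\Delta_n(\omega)=o(R_n(p))$. Letting $\omega\downarrow0$ completes the proof. ∎

The next theorem shows that $p^*$ is the exact critical order, whatever the model or the dimension. To describe the critical case, put

$$
v(z)=(b/A)^{1/b}\,b^{-p^*}\,W^{p^*}(z)\,z^{-1/b},\qquad V_n=\sum_{nf(x)\le1}|y|^{-2\beta/b}\,v(z_n(x)).
$$

For $\beta=0$ we have $p^*=2/\gamma$ and $v(z)=\big[W(z)e^{-W(z)}/\{\gamma(1+\gamma)\}\big]^{1/\gamma}$.

**Theorem 5.** *Let $B<0$.*

1. *If $p<p^*$, then $n^{p/2}E|\hat h|^p\to E|Z|^p$.*
2. *If $p>p^*$, then*
$$
\limsup_{n\to\infty}\frac{\log E|\hat h|^p}{\log n}=-\frac\tau b>-\frac p2 .
$$
*Under Assumption 4 the upper limit is a limit.*
3. *If $p=p^*$, then $n^{p/2}E|\hat h|^p\sim E|Z|^p+V_n$.*
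4. *Under Assumption 5, $V_n$ is bounded, and $V_n\to0$ if $\beta>0$. If $\beta=0$ and $\rho>0$, the set of limit points of $V_n$ is the range of the positive periodic function*
$$
\Pi(t)=\sum_{j\in\mathbb Z}v(e^{t+j\gamma L}),\qquad L=\log(1/\rho).
$$
*If $\beta=0$ and $\rho=0$, it is the interval $[0,\{e\gamma(1+\gamma)\}^{-1/\gamma}]$.*

*Proof.* By (4), a remote cell with $D_n\le1$ has $D_n\le u_n$. Lemma 3 therefore gives

$$
R_n(p)\le o(g_n)+n^{-\tau\min(p,1/b)+o(1)}+\Delta_n(1).
$$

With (10), this proves part 1 and the upper bound in part 2.

For the lower bound, let $|x|\to\infty$ in $\mathcal X$ and take $n=\lfloor f(x)^{-b/A}\rfloor$. Then $1\le c_n(x)\le2^A$, so $x$ is remote and $nf(x)\asymp n^{-\tau/b}$. Also $|y|=O(\log n)$ and $z_n(x)\asymp|y|^2$, so $c/\log n\le D_n(x)\to0$. By Lemma 2(2), $|\hat h|\ge c/\log n$ with probability at least $cn^{-\tau/b}$ along this sequence. Under Assumption 4, Theorem 4 and Lemma 3(3) give the lower bound along the full sequence.

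Part 3 follows from Theorem 4, since (9) gives $n^{p^*/2}R_n(p^*)=V_n$.

For part 4, note that $p^*>1/b$, so $v(z)\le C\min(z,1/z)^c$. The increment $\log z_n(x+1)-\log z_n(x)$ does not depend on $n$, and it tends to $b\log(1/\rho)\in(0,\infty]$. The cells with $nf\le1$ form a half-line whose first cell tends to infinity. That first cell has $f=n^{-1-o(1)}$ by Assumption 4, so its $z_n$ tends to zero by (5). It follows that $\sum_{nf\le1}v(z_n(x))$ is bounded. If $\beta>0$, the factor $|y|^{-2\beta/b}$ forces $V_n\to0$.

Now let $\beta=0$. If $\rho>0$, then $\log z_n(m_n)$ is bounded. Whenever $\log z_n(x_n)\to t$ for cells $x_n\to\infty$ along a subsequence, dominated convergence gives $V_n\to\Pi(t)$ along it. If $\rho=0$, the increments tend to infinity. Then $V_n=\max_xv(z_n(x))+o(1)$, and $V_n\to v(e^t)$ along such a subsequence.

Every real $t$ occurs in this way. Indeed, for fixed large $x$, $\log z_n(x)$ decreases in $n$ by steps $A\log(1+1/n)$, so one can choose $n=n(x)\to\infty$ with $\log z_n(x)\to t$. Finally, $v$ maps $(0,\infty)$ onto $(0,\{e\gamma(1+\gamma)\}^{-1/\gamma}]$, and a set of limit points is closed. ∎

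Taking $p=2$ answers our question for squared error.

**Corollary 6.** *Under Assumption 5, $nE(\hat\theta-\theta_0)^2$ converges to the variance of the limit law if and only if*

$$
\gamma(1-\beta)\le1+2\beta\quad\text{and}\quad(\beta,\gamma)\ne(0,1).
$$

Pearson's chi-square is thus the only point of the boundary curve at which convergence fails. Since the excess risk comes from one observation, it can be removed cheaply.

**Theorem 7.** *Let $B<0$, let Assumption 5 hold, and fix $k\ge1$. Let $\hat h^{(k)}$ be computed after deleting the $k$ largest observations. Then $n^{p/2}E|\hat h^{(k)}|^p\to E|Z|^p$ for all $p<(k+1)p^*$.*

*Proof.* Rescaling $r_n$ does not change the minimizer, so we may keep the divisor $n$. By the last sentence of Lemma 1, the proof of Lemma 2(1) applies to $\hat h^{(k)}$, with the maximum taken over the retained remote observations.

An observation at $x$ is retained only if $k$ others are at least $x$. This has probability at most $\{nP(X_1\ge x)\}^k\le C\{nf(x)\}^k$. Hence

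$$
E\big[|\hat h^{(k)}-S_n|^p;\,E_n\big]\le Cn^{-2p/3}+C(\log n)^{Ap}\sum_{F_n}(nf)^{k+1}u_n^p .
$$

By Lemma 3(1) this is $o(n^{-p/2})$ when $p<(k+1)p^*$. The event $E_n^c$ is negligible as before. ∎

## 4 Examples

We consider the two models used by Maji, Ghosh and Basu (2014), with $B<0$. We first check that in these models the results do not depend on the compact restriction or on the use of the natural parameter.

In both models $\log(1/f(x))=O(x\log x)$, so $m_n\ge\sqrt{\log n}$. Given $\omega>0$, Lemma 2 gives an $\omega'>0$ such that

$$
P(|\hat h|>\omega)\le P(E_n^c)+\Delta_n(\omega')+\omega^{-p}E\big[|\hat h|^p;E_n,\ M\ge2\big].
$$

By Lemma 3 and (11), this is $O((\log n)^{-j})\{g_n+R_n(p)\}$ for every $j$. By convexity, the unrestricted estimator equals $\hat\theta$ whenever $\hat\theta$ is interior to $\Theta$.

The unrestricted estimate of a success probability is bounded. For a Poisson mean $\lambda$, let $Y$ have density proportional to $f_\theta^\tau$. The estimating equation sets $EY$ equal to a weighted average of the data. Since $E(Y+1)^{-\tau}\le\lambda^{-\tau}$, Jensen's inequality gives $EY\ge\lambda-1$. So $\hat\lambda\le1+\max_iX_i$, where $\hat\lambda=0$ for an all-zero sample. This bound is $O(\log^2n)$ on $E_n$, and $E_n^c$ is negligible by the Cauchy–Schwarz inequality.

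Thus $\{|\hat h|>\omega\}$ contributes negligibly in both cases. On its complement we linearize the change of parameter and let $\omega\downarrow0$. The statements in Sections 4.1 and 4.2 therefore hold also for the usual unrestricted estimators of the success probability and of the Poisson mean.

### 4.1 The Geometric Model

Let $f(x)=(1-\rho)\rho^x$ and $L=\log(1/\rho)$. For the minimum Pearson chi-square estimator, the limit points of the ratio of the mean squared error to the Cramér–Rao bound are the values of $1+\Pi$. Here $v(z)=\frac12W(z)e^{-W(z)}$.

Substituting $z=we^w$, the Fourier coefficient of $\Pi$ at frequency $\xi=2\pi j/L$ is

$$
\frac1L\int_0^\infty v(z)z^{-i\xi}\frac{dz}z=\frac1{2L}\int_0^\infty(1+w)w^{-i\xi}e^{-(1+i\xi)w}\,dw=\frac{\Gamma(1-i\xi)(1+i\xi)^{i\xi-2}}{L}.
$$

No coefficient vanishes, so the ratio does not converge. It oscillates about

$$
1+\frac1{\log(1/\rho)},
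$$

which is arbitrarily large for $\rho$ near $1$.

For $\xi\ne0$ the coefficient has modulus

$$
\frac1L\Big(\frac{\pi\xi}{\sinh\pi\xi}\Big)^{1/2}\frac{e^{-\xi\arctan\xi}}{1+\xi^2}.
$$

Take $\rho=1/2$, roughly the value fitted to the peritonitis data by Maji, Ghosh and Basu (2014). Then every limit point is within $10^{-12}$ of $1+1/\log2=2.4426\ldots$. So an estimator that is fully efficient in distribution has about 41% efficiency in mean squared error.

Beyond the boundary, that is for $b>\tau$, we evaluate $R_n(2)$ by (9). The factors $W^2(z_n)z_n^{-1/b}$ decay geometrically on both sides of $m_n\asymp\log n$. Hence

$$
E(\hat\theta-\theta_0)^2\asymp n^{-(1+\beta)/b}(\log n)^{2/b-2}.
$$

At $(\beta,\gamma)=(0,2)$, one of the values tabulated for those data, the order is $n^{-1/2}/\log n$.

### 4.2 The Poisson Model

Here $\rho=0$. For the minimum Pearson chi-square estimator $\hat\lambda$ of the mean, Theorem 5 gives

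$$
\liminf_{n\to\infty}\frac{nE(\hat\lambda-\lambda)^2}{\lambda}=1,\qquad\limsup_{n\to\infty}\frac{nE(\hat\lambda-\lambda)^2}{\lambda}=1+\frac1{2e},
$$

for every $\lambda>0$. Every intermediate value is a limit point.

### 4.3 Several Geometric Coordinates

Let $f(x)=\prod_{j\le d}(1-\rho_j)\rho_j^{x_j}$, with the estimator based on the joint frequencies. Put $\Lambda(x)=\sum_jx_j\log(1/\rho_j)$, and let $t_n\asymp\log n$ solve $bt+2\log t=A\log n$. On the cells with $nf\le1$ we have $|y|\asymp\Lambda$ and

$$
\log z_n=b(\Lambda-t_n)+2\log(\Lambda/t_n)+O(1).
$$

So $v(z_n)\le Ce^{-c|\Lambda-t_n|}$, and $v(z_n)\ge c$ when $\Lambda-t_n$ is bounded. For large $t$, the slab $t\le\Lambda<t+\max_j\log(1/\rho_j)$ contains $\asymp t^{d-1}$ cells. Therefore

$$
V_n\asymp(\log n)^{d-1-2\beta/b}.
$$

The critical moment converges to its normal value exactly when $2\beta>(d-1)b$. The minimum Pearson chi-square estimator has mean squared error of order $(\log n)^{d-1}/n$. For $d\ge2$ its efficiency in mean squared error tends to zero.

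## 5 Testing a Parametric Hypothesis

Let $d=1$ and $\sigma^2=\Sigma$. For $H_0:\theta=\theta_0$, Maji, Ghosh and Basu (2014) use the statistic

$$
T_n=2n\,{\rm LSD}_{\beta,\gamma}(f_{\hat\theta},f_{\theta_0}).
$$

Its null limit is $\zeta\chi_1^2$ with $\zeta=\tau\sigma^2/\nu$, again free of $\gamma$. We show that $\gamma$ determines how small a significance level this approximation can deliver.

**Theorem 8.** *Let Assumption 4 hold and fix $s>0$. Reject $H_0$ when $T_n$ exceeds the upper $n^{-s}$ quantile of $\zeta\chi_1^2$. Put $s^*=(1+2\beta)/(2b)$ if $B<0$, and $s^*=\infty$ otherwise. The null rejection probability is $(1+o(1))n^{-s}$ if $s<s^*$, and $n^{-s^*+o(1)}$ if $s\ge s^*$.*

*Proof.* Direct substitution gives

$$
{\rm LSD}_{\beta,\gamma}(f_\theta,f)=\frac\tau B\psi(h)-\frac{\tau^2}{AB}\psi(Ah/\tau),
$$

which becomes $h\psi'(h)-\psi(h)$ at $B=0$. By convexity of $\psi$, this is nondecreasing in $|h|$ on each side of zero, with the value $+\infty$ allowed. Near zero it equals $\tau h^2\{1+O(|h|)\}/(2\nu)$.

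Let $q_n\sim\sqrt{2s\log n}$ be the upper $n^{-s}/2$ normal quantile. The test rejects exactly when $\hat h>h_n^+$ or $\hat h<-h_n^-$, for thresholds $h_n^\pm=\sigma q_nn^{-1/2}\{1+O(\eta_n)\}$.

Fix $\omega\in(0,1/6)$. Let $K_n$ be the event that some remote observation has $u_n>n^{-1/2-\omega}$. It is empty if $B\ge0$. Otherwise Markov's inequality and Lemma 3(1), with $k=0$ and $p=1/b$, give

$$
P(K_n)\le n^{-s^*+\omega/b+o(1)}.
$$

On $E_n\setminus K_n$, Lemma 2(1) gives $\sqrt n|\hat h-S_n|\le n^{-\omega/2}$.

We use Cramér's theorem (Petrov, 1975, Chapter VIII). For a standardized i.i.d. sum whose summands have a finite moment generating function near zero, each tail probability at $q$ is asymptotic to $1-\Phi(q)$ when $0\le q=o(n^{1/6})$. A shift of $q_n$ by $O(n^{-\omega/2})$ changes $1-\Phi(q_n)$ by a factor $1+o(1)$. The rejection probability is therefore $(1+o(1))n^{-s}+O(P(K_n))$. Taking $\omega$ small proves the first claim and the upper bound in the second.

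For the lower bound, let $x$ be the first cell with $c_n(x)\ge n^{-1/2+\omega}$. It is remote by (5), and $x=O(\log n)$. Assumption 4 then gives $c_n(x)=n^{-1/2+\omega+o(1)}$, and hence $D_n(x)=n^{-1/2+\omega+o(1)}$. By Lemma 2(2), the test rejects on $E_n$ whenever $x$ is the only remote observation. By (9) this has probability $n^{-s^*-\omega/b+o(1)}$. Let $\omega\downarrow0$. ∎

For example, at $(\beta,\gamma)=(0,2)$ every nominal level $n^{-s}$ with $s\ge1/4$ gives a true level of $n^{-1/4+o(1)}$.

## 6 Conclusion

The parameter $\gamma$ is absent from the limit law of the minimum LSD estimator. Together with $\beta$, however, it fixes the order up to which that law describes the risk, and the range of significance levels over which the test is calibrated. For $B<0$, the sensitivity to outliers thus carries a cost under the model itself.

Our results are asymptotic. The relevant cells are of size at most logarithmic in $n$, so the limits may be approached slowly, and we make no claim for small samples. Continuous models and models outside the exponential family are not treated here.

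## Appendix

**Proof of Lemma 1.** Let $E_n$ be the event on which part 1 holds and

$$
|N(x)-nf(x)|\le n^\delta\big\{1+\sqrt{nf(x)}\big\}\quad\text{for all }x\text{ with }|y|\le\log^2n. \tag{12}
$$

The exponential tail of $f$ gives $P(\max_i|y(X_i)|>\log^2n)\le Cne^{-c\log^2n}$. Also $P(M\ge j)\le\pi_n^j$ for every integer $j\ge1$. Bernstein's inequality bounds $P(|S_n|>\eta_n)$ by $Ce^{-c\log^2n}$. It also bounds the probability that (12) fails by $C(\log n)^{2d}e^{-cn^\delta}$. With (3), $P(E_n^c)$ is smaller than every power of $1/n$.

We now work on $E_n$. Write $\xi_n\lesssim n^{-t}$ if $\xi_n\le n^{-t+C_0\delta}$ for large $n$, with $C_0$ depending only on $(\beta,\gamma)$. Powers of $\log n$ are absorbed by this notation. On $U$, the gradient and the Hessian of $\varphi(\ell_x(h))$ are bounded by $Cw(x)$, where

$$
w(x)=(1+|y|)^2f^{-|B|\delta}(x).
$$

*Cells with $nf>1$.* There are $O(\log^dn)$ of these, and each has $w\lesssim1$. Put $t_x=r_n(x)/f(x)$. By (12), $|t_x-1|\le3n^\delta(nf)^{-1/2}$, even after a fixed number of observations is removed. For $t\ge0$,

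$$
|t^A-1|\le C|t-1|(1+|t-1|)^A,\qquad|t^A-1-A(t-1)|\le C|t-1|^2(1+|t-1|)^A.
$$

Since $f^\tau\le f$, it follows that

$$
\sum_{nf>1}f^\tau|t_x^A-1|\,w\lesssim n^{-1/2},\qquad\sum_{nf>1}f^\tau|t_x^A-1-A(t_x-1)|\,w\lesssim n^{-1}. \tag{13}
$$

*Cells with $nf\le1$.* At most $O(\log^{2d}n)$ of these are occupied, and each has $N\le3n^\delta$. If $B\ge0$, then $f^{B-|B|\delta}\le n^{-B(1-\delta)}$. If $B<0$ and the cell is not remote, then $f^{B-|B|\delta}\le n^{b(1+\delta)^2}$. Using $A+B=\tau\ge1$, and (2) for the last sum, we get

$$
\sum_{nf\le1,\ x\notin F_n}r_n^Af^Bw+\sum_{nf\le1}r_nf^\beta|y|+\sum_{nf\le1}f^\tau w\lesssim n^{-1}. \tag{14}
$$

*Part 2.* The first bound in (13), together with (14), gives $\sup_U\|\nabla^2Q_n-\nabla^2G\|\lesssim n^{-1/2}$. Since $\sum f^\tau y=0$,

$$
\nabla Q_n(0)+AS_n=-\sum_{x\notin F_n}r_n^Af^By+A\sum r_nf^\beta y+(1-A)\sum f^\tau y .
$$

The cells with $nf>1$ contribute $-\sum f^\tau\{t_x^A-1-A(t_x-1)\}y$. So (13) and (14) give $|\nabla Q_n(0)+AS_n|\lesssim n^{-1}$. Removing a fixed number of observations changes $\sum r_nf^\beta y$ by only $O(n^{-1}\log^2n)$. Choosing $\delta$ with $C_0\delta<1/4$ proves part 2 and the last sentence of the lemma.

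*Part 3.* Let $B>0$. By (1), $fe^{-\ell_x(h)}\le1$, so $|f^B\varphi(\ell_x(h))|\le1/B$ on $H$. Thus $G$ is continuous on $H$, and

$$
\sup_H|G_n-G|\le B^{-1}\sum|r_n^A-f^A| .
$$

The right side tends to zero uniformly on $E_n$. Indeed, the $O(\log^{2d}n)$ cells in (12) have $|r_n-f|\le2n^{\delta-1/2}$, all other cells are empty, and $\sum f^A<\infty$.

Finally, $\nu^{-1}\sum f^\tau e^{-\tau\ell_x(h)}=1$ and $0<B/\tau<1$. Jensen's inequality gives $G(h)\ge0=G(0)$, with equality only if $h^Ty$ is constant on $\mathcal X$. By Assumption 1 this forces $h=0$. So $G$ is bounded away from zero on $H\setminus U$, and $\hat h\in U$ for large $n$. ∎
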